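# Composite operators and a converse of the demiclosedness principle on bounded convex sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which mappings in a real Hilbert space can be written as $T=T_1\circ T_2$, with $T_1$ quasi-nonexpansive, $T_2$ firmly nonexpansive, and $Fix(T_2)=Fix(T)\neq\emptyset$. For such a mapping, $I-T$ is demiclosed at zero by Browder's principle. We prove the converse for strongly quasi-nonexpansive self-mappings of bounded closed convex sets. No continuity is assumed, and $T_2$ can be taken to be the proximal mapping of a smooth convex function. In the same setting, an error bound of order $q$ for $T$ passes to a suitable $T_2$ with order $2q$, and this order is optimal. We also describe the fixed point sets of all firmly nonexpansive factors of a quasi-nonexpansive mapping, when either the domain is bounded, or the domain is the whole space and the fixed point set is bounded. For strongly quasi-nonexpansive, linearly regular mappings of the whole space whose fixed point set is a bounded convex set plus a convex cone, the factorization is always possible exactly when the cone is a subspace or a subspace plus a ray. Finally, we apply the results to a general-type proximal point algorithm on bounded sets.

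**Keywords:** Composite operators, Demiclosedness principle, Quasi-nonexpansive mapping, Proximal mapping

## Introduction

In what follows, $H$ is a real Hilbert space, $K$ is a nonempty closed convex subset of $H$, and $P_K$ is the metric projection onto $K$. A mapping $T:K\to K$ with $Fix(T)\neq\emptyset$ is *quasi-nonexpansive* if

$$\|Tx-p\|^2\le\|x-p\|^2-\rho\|x-Tx\|^2,\qquad\forall x\in K,\ p\in Fix(T),\tag{1}$$

holds with $\rho=0$. It is *strongly quasi-nonexpansive* if (1) holds with some $\rho>0$. A mapping $S:K\to K$ is *firmly nonexpansive* if

$$\|Sx-Sy\|^2\le\langle Sx-Sy,x-y\rangle,\qquad\forall x,y\in K.$$

We say that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. Browder [1] proved this property for nonexpansive mappings. For quasi-nonexpansive mappings it can fail, and convergence theorems usually assume it.

In 2020, Sow [2] studied the composition of a quasi-nonexpansive mapping with a firmly nonexpansive one and obtained the following result.

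**Theorem 1** ([2, Theorem 2]) *Let $A:K\to H$ be $\alpha$-inverse strongly monotone, let $B$ be maximal monotone with domain in $K$, and let $g$ be proper, lower semicontinuous, and convex on $K$. Let $T_1:K\to K$ be quasi-nonexpansive and $T_2:K\to K$ be firmly nonexpansive, with*

$$\Gamma:=Fix(T_1)\cap Fix(T_2)\cap(A+B)^{-1}(0)\cap\operatorname{argmin}_Kg\neq\emptyset.$$

*Writing $J^B_\lambda$ and $J^g_\lambda$ for the resolvents, put*

$$U_n=J^B_{\lambda_n}(I-\lambda_nA)\circ\big(\theta_nI+(1-\theta_n)T_1\circ T_2\big)\circ J^g_{\lambda_n},\tag{2}$$

$$x_0\in K,\qquad x_{n+1}=P_K\big(\alpha_n\gamma f(x_n)+(I-\alpha_n\eta M)U_nx_n\big).\tag{3}$$

*Assume that:*

*(C1) $f:K\to K$ is $b$-Lipschitz, $M:K\to H$ is $\mu$-strongly monotone and $L$-Lipschitz, $0<\eta<2\mu/L^2$, $0<\gamma b<\tau:=\eta(\mu-L^2\eta/2)$, and $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$;*

*(C2) $0<\underline\lambda\le\lambda_n\le\overline\lambda<\min\{1,2\alpha\}$ and $\inf_n\theta_n(1-\theta_n)>0$;*

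*(C3) $I-T_1\circ T_2$ is demiclosed at zero.*

*Then $\{x_n\}$ converges strongly to the unique $x^*\in\Gamma$ such that*

$$\langle\gamma f(x^*)-\eta Mx^*,p-x^*\rangle\le0,\qquad\forall p\in\Gamma.\tag{4}$$

There is one case in which (C3) is automatic. Suppose that $T=T_1\circ T_2$ and $Fix(T_2)=Fix(T)$. For $p\in Fix(T)$, we have

$$\|x-T_2x\|^2\le\|x-p\|^2-\|Tx-p\|^2.$$

Thus $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ give $x_n-T_2x_n\to0$, and Browder's principle yields $x\in Fix(T)$. This holds however irregular $T_1$ may be. Two classes of examples suggest asking how general this mechanism is.

### Linear operators

A linear operator with $\|T\|\le1$ has the polar decomposition $T=U|T|$. The factor $|T|$ is firmly nonexpansive, and its fixed point set is $\{x:\|Tx\|=\|x\|\}$. Hence $Fix(|T|)=Fix(T)$ exactly when $\|Tx\|=\|x\|$ implies $Tx=x$. This condition appears in the work of Amemiya and Ando [3].

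### Discontinuous operators

Subgradient projections are strongly quasi-nonexpansive and, under standard assumptions, have the demiclosedness property, although they need not be continuous [4]. The property is verified for such operators by separate arguments, and no nonexpansive mapping appears in their definition.

The closest earlier results pass from the factors to the product. Bruck and Reich [5] showed that strongly nonexpansive mappings are closed under composition. Cegielski, Reich, and Zalas [6] showed that demiclosedness is preserved under products of strongly quasi-nonexpansive mappings with a common fixed point. They also treated error bounds, as did Bauschke, Noll, and Phan [7] for averaged mappings. A different inverse problem, that of recognizing subgradient projections, is studied in [8]. To our knowledge, the following questions have not been considered.

**Q1** Does demiclosedness of a strongly quasi-nonexpansive mapping always come from a firmly nonexpansive factor with the same fixed points?

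**Q2** For a given quasi-nonexpansive $T$, which sets occur as $Fix(T_2)$ in factorizations $T=T_1\circ T_2$ whose factors have a common fixed point?

We answer Q2 when $K$ is bounded, and when $K=H$ and $Fix(T)$ is bounded (Theorem 2). In both cases, proximal mappings produce every set that firmly nonexpansive mappings can produce. We deduce that the answer to Q1 is positive on bounded sets (Theorem 3), and we find the optimal order of the error bound inherited by the factor (Theorem 4). On the whole space, the answer can be negative even under a linear error bound. Theorem 5 determines when this happens for a class of fixed point sets that includes all polyhedra. Lastly, we show that for bounded $K$, all the operators (2) contain one and the same proximal factor with fixed point set $\Gamma$.

## Preliminaries

For a mapping $T:K\to K$, put

$$\Delta_T(x,p)=\|x-p\|^2-\|Tx-p\|^2=2\langle x-Tx,x-p\rangle-\|x-Tx\|^2.\tag{5}$$

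This is an affine function of $p$. If $T$ is quasi-nonexpansive, then $Fix(T)$ is closed and convex, and we define the *defect* of $T$ by

$$\delta_T(x)=\inf_{p\in Fix(T)}\Delta_T(x,p)\ge0.$$

For a proper, lower semicontinuous, convex function $g$ on $H$, we write

$$J^g_\lambda x=\operatorname{argmin}_{u\in H}\Big[g(u)+\frac1{2\lambda}\|x-u\|^2\Big].$$

A function given only on $K$ is extended by $+\infty$.

**Definition 1** *Let $T:K\to K$ be quasi-nonexpansive. A firmly nonexpansive $T_2:K\to K$ is a **factor** of $T$ if $T=T_1\circ T_2$ for some quasi-nonexpansive $T_1:K\to K$ with $Fix(T_1)\cap Fix(T_2)\neq\emptyset$. The factor is **exact** if $Fix(T_2)=Fix(T)$. It is **proximal** if it is the restriction to $K$ of some $J^G_1$.*

**Lemma 1** ([1]) *If $S:K\to K$ is nonexpansive, then $I-S$ is demiclosed at zero.*

**Lemma 2** ([2, Lemma 10]) *Let $T_1:K\to K$ be quasi-nonexpansive and $T_2:K\to K$ be firmly nonexpansive, with a common fixed point. Then $Fix(T_1\circ T_2)=Fix(T_1)\cap Fix(T_2)$.*

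The common fixed point is not mentioned in the statement in [2], but it is used in the proof.

Let $S$ be a factor of $T$, and put $W=I-S$. Then $W$ is monotone and nonexpansive. By Lemma 2 and firm nonexpansiveness,

$$\|Wx\|^2\le\langle Wx,x-p\rangle\le\Delta_S(x,p)\le\Delta_T(x,p),\qquad\forall x\in K,\ p\in Fix(T).\tag{6}$$

**Lemma 3** (Moreau; see [9, Chapters 12 and 24]) *Let $g$ be proper, lower semicontinuous, and convex, and let $G(x)=\min_u[g(u)+\frac12\|x-u\|^2]$ be its envelope. Then $J^g_\lambda$ is firmly nonexpansive, $Fix(J^g_\lambda)=\operatorname{argmin}g$, and $x-J^g_1x\in\partial g(J^g_1x)$. The function $G$ is convex, has the same minimizers as $g$, and has the $1$-Lipschitz gradient $\nabla G=I-J^g_1$. Moreover,*

$$J^G_1=(I+\nabla G)^{-1}=\tfrac12(I+J^g_2).$$

**Lemma 4** (see [2, Lemma 5]) *Under (C1), we have $\tau\le\frac12$, and $I-t\eta M$ is $(1-t\tau)$-Lipschitz for every $t\in(0,1)$.*

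For a function $\delta:K\to[0,\infty)$, let $\Lambda(\delta)$ be the set of weak limits of sequences $\{x_n\}\subset K$ with $\delta(x_n)\to0$. The next lemma is a weak-topology version of the compactness argument that produces moduli of regularity in [10].

**Lemma 5** *Let $K$ be bounded and let $\delta:K\to[0,\infty)$.*

*(i) If $\ell$ is continuous, affine, and negative on $\Lambda(\delta)$, then $t\ell\le\delta$ on $K$ for some $t>0$.*

*(ii) A nonempty closed convex set $C\subset K$ contains $\Lambda(\delta)$ if and only if it is the zero set of a lower semicontinuous convex function $h_0$ on $K$ with $0\le h_0\le\delta$.*

*Proof* The set $\{x\in K:\ell(x)\ge0\}$ is weakly sequentially compact and disjoint from $\Lambda(\delta)$. Hence $\delta$ is bounded away from zero on it. Since $\ell$ is bounded on $K$, (i) follows.

If $h_0$ is as in (ii), then it is weakly lower semicontinuous, so it vanishes on $\Lambda(\delta)$. Conversely, let $C\supset\Lambda(\delta)$. For each $y\in K\setminus C$, strict separation and (i) give a continuous affine $\ell_y\le\delta$ that is positive at $y$ and negative on $C$. Take $h_0=\max\{0,\sup_y\ell_y\}$. □

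## Main results

All our factors come from the following construction. We call $\psi:[0,\infty)\to[0,\infty)$ a *modulus* if it is continuous, nondecreasing, and zero exactly at $0$.

**Lemma 6** *Let $T:K\to K$ be quasi-nonexpansive and $F=Fix(T)$. Let $h:H\to[0,\infty)$ be convex and $1$-Lipschitz, with $F\subset C:=\{x\in K:h(x)=0\}$. For a modulus $\psi$, put*

$$g(x)=\int_0^{h(x)}\psi(s)\,ds\quad(x\in K),\qquad g(x)=+\infty\quad(x\notin K),$$

*and let $G$ be the envelope of $g$. For $y\in K$, write*

$$u=J^g_1y,\qquad w=y-u,\qquad\hat y=P_K(y+w).$$

*(i) We have $\|w\|\le\psi(h(u))\le\psi(h(y))$. If $y\notin C$, then $h(u)>0$.*

*(ii) Suppose that*

$$\|\hat y-p\|^2-\|y-p\|^2<\Delta_T(\hat y,p),\qquad\forall y\in K\setminus C,\ p\in F.\tag{7}$$

*Then $T_2=J^G_1|_K$ is a factor of $T$ with $Fix(T_2)=C$. One can take $T_1=T\circ P_K\circ(I+\nabla G)$, and then $Fix(T_1)=F$.*

*(iii) Suppose that $\operatorname{diam}K<D<\infty$ and that $\delta_T\ge\omega\circ h$ on $K$ for a modulus $\omega$. Then (7) holds for*

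$$\psi(s)=\min\Big\{\frac s2,\frac{\omega(s/2)}{3D}\Big\}.\tag{8}$$

*Proof* The three assertions are proved in order.

**Step 1.** For $t\in(0,1]$, we have $u+tw\in K$. Since $w\in\partial g(u)$,

$$t\|w\|^2\le g(u+tw)-g(u)\le\int_{h(u)}^{h(u)+t\|w\|}\psi(s)\,ds.$$

Dividing by $t$ and letting $t\downarrow0$ gives $\|w\|\le\psi(h(u))$. Taking $t=1$ gives $g(u)\le g(y)$, so $h(u)\le h(y)$. If $h(u)=0$, then $w=0$ and $y=u\in C$. This proves (i).

**Step 2.** By Lemma 3, $T_2=\frac12(I+J^g_2)$ maps $K$ into $K$, is firmly nonexpansive, and has fixed point set $C$. Note that $T_1y=T\hat y$. If $x\in K$ and $y=T_2x$, then $y+w=x$, so $T_1y=Tx$. Thus $T=T_1\circ T_2$.

For $y\in C$, we have $w=0$ and $T_1y=Ty$. For $y\in K\setminus C$ and $p\in F$, inequality (7) gives

$$\|T_1y-p\|^2=\|\hat y-p\|^2-\Delta_T(\hat y,p)<\|y-p\|^2.$$

Hence $Fix(T_1)=F$ and $T_1$ is quasi-nonexpansive. This proves (ii).

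**Step 3.** With the choice (8), we have $\|\hat y-y\|\le\psi(h(y))\le h(y)/2$, so $h(\hat y)\ge h(y)/2$. For $y\notin C$, it follows that

$$\|\hat y-p\|^2-\|y-p\|^2\le2D\|\hat y-y\|\le\tfrac23\,\omega\big(h(y)/2\big)<\omega(h(\hat y))\le\Delta_T(\hat y,p).\qquad\square$$

When $K=H$, we have $\hat y=u+2w$, and the left side of (7) is

$$\|\hat y-p\|^2-\|y-p\|^2=2\langle w,u-p\rangle+3\|w\|^2.\tag{9}$$

We can now answer Q2.

**Theorem 2** *Let $T:K\to K$ be quasi-nonexpansive and $F=Fix(T)$. Assume that $K$ is bounded, or that $K=H$ and $F$ is bounded. For a set $C\subset K$, the following are equivalent:*

*(i) $C$ is the fixed point set of a factor of $T$;*

*(ii) $C$ is the zero set of a lower semicontinuous convex function $h_0$ on $K$ with $0\le h_0\le\delta_T$;*

*(iii) $C=\operatorname{argmin}G$ for a convex function $G:H\to\mathbb R$ with $1$-Lipschitz gradient such that $J^G_1|_K$ is a factor of $T$.*

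*Given (ii), the function $G$ can be chosen to depend only on $K$, $F$, and $h_0$. The mapping $T_1$ can be chosen with $Fix(T_1)=F$, and continuous or Lipschitz whenever $T$ is.*

In particular, there is a smallest set $Fix(T_2)$, namely the zero set of the largest lower semicontinuous convex minorant of $\delta_T$.

*Proof* Clearly (iii) implies (i).

**Step 1: (i) implies (ii).** Let $S$ be a factor with $Fix(S)=C$, and put $W=I-S$. We use monotonicity in the manner of Minty [11]. Fix $y\in K\setminus C$ and set

$$z=y-\tfrac12Wy\in K,\qquad c=\tfrac18\|Wy\|^2,\qquad R=\sup_{p\in F}\|p-z\|.$$

Since $\|Wz-Wy\|\le\frac12\|Wy\|$, we have $\langle Wz,y-z\rangle=\frac12\langle Wz,Wy\rangle\ge2c$. For $x\in K$ and $p\in F$, monotonicity and (6) give

$$\langle Wz,x-z\rangle\le\langle Wx,x-z\rangle\le\langle Wx,x-p\rangle+R\|Wx\|\le\Big(1+\frac{R^2}{4c}\Big)\Delta_T(x,p)+c.$$

Therefore the affine function

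$$\ell_y(x)=\frac{\langle Wz,x-z\rangle-c}{1+R^2/(4c)}$$

satisfies $\ell_y\le\delta_T$ on $K$ and $\ell_y(y)>0$. The first inequality of the chain shows that $\ell_y<0$ on $C$. Thus $h_0=\max\{0,\sup_y\ell_y\}$ satisfies (ii).

**Step 2: (ii) implies (iii).** Since $\delta_T=0$ on $F$, we have $F\subset C$. Let $h$ be the supremum of all $1$-Lipschitz affine functions $\ell$ on $H$ such that

$$\ell\le h_0\ \text{ on }K,\qquad\ell\ge-1\ \text{ on }F.$$

The zero function is one of them, and all of them are nonpositive on $F$. So $h$ is finite, nonnegative, convex, and $1$-Lipschitz, and $h\le h_0$ on $K$.

If $y\in K\setminus C$, then some continuous affine minorant of $h_0$ is positive at $y$. Since $h_0\ge0$ and $F$ is bounded, a small positive multiple of it belongs to the family above. Hence the zero set of $h$ in $K$ is $C$. By Lemma 6(ii), it remains to find a modulus for which (7) holds.

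**Case 1.** If $K$ is bounded, apply Lemma 6(iii) with $\omega(s)=s$.

**Case 2.** If $K=H$, take $\psi(s)=\frac15\min\{s,1\}$. Let $y\notin C$ and $p\in F$. Each $\ell$ in the family satisfies $\ell(u+t(u-p))=(1+t)\ell(u)-t\ell(p)$. Consequently,

$$h(u+t(u-p))\le h(u)+t(h(u)+1),\qquad t>0.$$

Using $w\in\partial g(u)$ and letting $t\downarrow0$, we obtain

$$\langle w,u-p\rangle\le\psi(h(u))(h(u)+1)\le\tfrac25h(u).$$

Lemma 6(i) gives $\|w\|^2\le h(u)/25$ and $h(u)>0$. Moreover, $g(\hat y)\ge g(u)+2\|w\|^2$, so $h(\hat y)\ge h(u)$. By (9),

$$\|\hat y-p\|^2-\|y-p\|^2\le\tfrac{23}{25}h(u)<h(\hat y)\le\Delta_T(\hat y,p).$$

This is (7).

In both cases, $G$ depends only on $K$, $F$, and $h_0$. The assertions about $T_1$ follow from Lemma 6(ii). □

The next theorem is the converse of the demiclosedness principle announced in the title.

**Theorem 3** *Let $K$ be bounded and $T:K\to K$ be quasi-nonexpansive. The fixed point sets of the factors of $T$ are exactly the closed convex sets $C$ with $\Lambda(\delta_T)\subset C\subset K$. If $T$ is strongly quasi-nonexpansive, then the following are equivalent:*

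*(i) $I-T$ is demiclosed at zero;*

*(ii) $T$ has an exact factor;*

*(iii) $T=T_1\circ J^G_1$ on $K$, where $T_1:K\to K$ is quasi-nonexpansive, $G:H\to\mathbb R$ is convex with Lipschitz gradient, $J^G_1(K)\subset K$, and $\operatorname{argmin}G=Fix(T)$.*

*Proof* The first assertion follows from Theorem 2 and Lemma 5(ii). If (1) holds with $\rho>0$, then

$$\rho\|x-Tx\|^2\le\delta_T(x)\le2\operatorname{diam}(K)\,\|x-Tx\|.$$

Thus (i) says precisely that $\Lambda(\delta_T)=Fix(T)$. The equivalences now follow from the first assertion and Theorem 2. □

The mapping $T=-I$ on a ball centered at the origin shows that $\rho>0$ is needed. However, the averaging used in (2) removes this restriction. Localization then gives a statement for arbitrary $K$.

**Corollary 1** *Let $T:K\to K$ be quasi-nonexpansive, $p\in Fix(T)$, and $\theta\in(0,1)$. Then $I-T$ is demiclosed at zero if and only if, for every $r>0$, the restriction of $\theta I+(1-\theta)T$ to $K_r=\{x\in K:\|x-p\|\le r\}$ has an exact proximal factor.*

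*Proof* The mapping $\theta I+(1-\theta)T$ satisfies (1) with $\rho=\theta/(1-\theta)$ and maps $K_r$ into itself. Its displacement is $(1-\theta)(I-T)$. Since weakly convergent sequences are bounded, Theorem 3 applies. □

We next ask how much of an error bound for $T$ can be retained by a factor.

**Theorem 4** *Let $K$ be bounded, let $T:K\to K$ be strongly quasi-nonexpansive, and put $F=Fix(T)$. Suppose that, for some $\kappa>0$ and $q\ge1$,*

$$\|x-Tx\|\ge\kappa\,d(x,F)^q,\qquad\forall x\in K.\tag{10}$$

*Then $T$ has an exact proximal factor $T_2$ such that, for some $c>0$,*

$$\|x-T_2x\|\ge c\,d(x,F)^{2q},\qquad\forall x\in K.\tag{11}$$

*For every $q\ge1$, there is such a mapping $T$ on a disk in $\mathbb R^2$ for which no factor satisfies (11) with an exponent smaller than $2q$.*

*Proof* **Step 1: existence.** Apply Lemma 6(iii) with $h=d(\cdot,F)$ and $\omega(s)=\rho\kappa^2s^{2q}$. Let $x\in K\setminus F$ and $y=T_2x$. Then $w=x-T_2x$ and $x=u+2w$. Since $\|w\|\le h(u)/2$, we have $h(x)\le2h(u)$. The subgradient inequality gives

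$$\frac{h(u)}2\,\psi\Big(\frac{h(u)}2\Big)\le g(u)\le\langle w,u-P_Fu\rangle\le\|w\|\,h(u).$$

Therefore $\|w\|\ge\frac12\psi(h(x)/4)$. As $h$ is bounded on $K$, formula (8) yields (11).

**Step 2: optimality.** Let $F=[-1,0]^2$, and let $K$ be the closed disk of radius $2$ about the origin. For $x=(s,t)$ with $0<t\le s\le1$, put

$$Tx=x-v,\qquad v=\frac{s^q}2\Big(1,\,-\frac{s-s^q}{1+t}\Big).$$

For $0<s<t\le1$, define $T$ by interchanging the coordinates. Elsewhere, put $T=P_F$.

In the first region, the minimum of $\langle v,x-p\rangle$ over $p\in F$ is attained at $(0,-1)$ and equals $s^{2q}/2\ge\|v\|^2$. Also $\|v\|\ge s^q/2$ and $d(x,F)\le\sqrt2\,s$. It follows that $Fix(T)=F$, that (1) holds with $\rho=1$, and that (10) holds. In particular, $T(K)\subset K$. We also have $\Delta_T(x,(0,-1))\le s^{2q}$ in the first region, and $\Delta_T(x,(-1,0))\le t^{2q}$ in the second.

Let $S$ be any factor, and let $x=(s,s)$ with $0<s<1$. By (6) and the continuity of $S$, the bound $\Delta_S(x,p)\le s^{2q}$ holds for both $p=(0,-1)$ and $p=(-1,0)$. Hence it holds at their midpoint $m$, which is the center of $F$. If $w=x-Sx\neq0$, then $p=m+w/(2\|w\|)\in F$, and so

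$$0\le\Delta_S(x,p)=\Delta_S(x,m)-\|w\|.$$

Thus $\|x-Sx\|\le s^{2q}$, while $d(x,F)=\sqrt2\,s$. Letting $s\downarrow0$ completes the proof. □

We now turn to $K=H$. One obstruction to an exact factor is slow growth of the defect.

**Example 1** *On $\mathbb R$, the mapping $Tx=x^3/(1+x^2)$ is continuous, has $Fix(T)=\{0\}$, and satisfies (1) with $\rho=1$. Since $\delta_T\le2$ and $\delta_T(0)=0$, its only nonnegative convex minorant is zero. By Theorem 2, the only factor of $T$ is the identity.*

To exclude this obstruction, we assume that $T$ is *linearly regular*, meaning that (10) holds on $H$ with $q=1$. A second obstruction remains, and it depends on the shape of $Fix(T)$.

**Theorem 5** *Let $F=E+N$, where $E\subset H$ is nonempty, bounded, closed, and convex, and $N$ is a closed convex cone. Put $V=N\cap(-N)$ and $N_0=N\cap V^\perp$.*

*(i) If $N_0$ is $\{0\}$ or a ray, then every strongly quasi-nonexpansive, linearly regular $T:H\to H$ with $Fix(T)=F$ has an exact proximal factor.*

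*(ii) Otherwise, there is a Lipschitz, strongly quasi-nonexpansive, linearly regular $T:H\to H$ with $Fix(T)=F$ that has no exact factor.*

*Proof* Note that $N=V+N_0$ and $N_0\cap(-N_0)=\{0\}$. Steps 1 and 2 prove (i), and Steps 3 and 4 prove (ii).

**Step 1: estimates for $T$.** Write $N_0=\mathbb R_+e$ with $\|e\|\in\{0,1\}$. We may assume that $\rho,\kappa\le1$. Fix $\beta>\operatorname{diam}E$ and put

$$F'=E+V+\mathbb Re,\qquad d=d(\cdot,F),\qquad d'=d(\cdot,F').$$

The sets $F$ and $F'$ are closed because $E$ is weakly compact.

Let $x\notin F$ and $v=x-Tx$. Since $\Delta_T(x,\cdot)$ is bounded below on $F$, we have $v\perp V$ and $\langle v,e\rangle\le0$. Thus, for $p=\xi+l+te$ with $\xi\in E$, $l\in V$, and $t\ge0$,

$$\Delta_T(x,p)\ge\rho\kappa^2d(x)^2+2t|\langle v,e\rangle|.\tag{12}$$

We claim that

$$d'(x)\le\frac\kappa4d(x)\quad\Longrightarrow\quad|\langle v,e\rangle|\ge\frac{\kappa^2d(x)^2}{4(\beta+2d(x))}.\tag{13}$$

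The premise forces $e\neq0$. Write $P_{F'}x=\xi+l-se$ with $\xi\in E$, $l\in V$, and $s\in\mathbb R$. Since $\Delta_T(x,\xi)\ge0$ and $d'(x)\le\|v\|/4$,

$$\tfrac12\|v\|^2\le\langle v,x-\xi\rangle\le\tfrac14\|v\|^2+s|\langle v,e\rangle|.$$

Moreover,

$$s=\langle\xi-P_Fx,e\rangle+\langle P_Fx-P_{F'}x,e\rangle\le\beta+2d(x).$$

These two inequalities and $\|v\|\ge\kappa d(x)$ prove (13).

**Step 2: construction of the factor.** In Lemma 6, take

$$h=\max\Big\{d',\frac\kappa{16}d\Big\},\qquad\psi(s)=\frac{\varepsilon s^2}{\beta+s},\qquad\varepsilon=\frac{\rho\kappa^2}{32}.$$

Then $C=F$ and $h\le d$. Let $y\notin F$, $x=\hat y=u+2w$, and $v=x-Tx$. By Lemma 6(i), $d(u)>0$ and $\|w\|\le\psi(d(u))\le\varepsilon d(u)$. Hence

$$\|x-u\|\le\frac\kappa{16}d(u),\qquad d(u)\le2d(x).$$

The function $g$ is constant along $V$ and nonincreasing along $e$, so $w\perp V$ and $\langle w,e\rangle\le0$. Writing $u-\xi=(u-P_Fu)+(P_Fu-\xi)$, we get

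$$\langle w,u-\xi\rangle\le\|w\|(d(u)+\beta)\le\varepsilon d(u)^2,\qquad\forall\xi\in E.$$

For $p=\xi+l+te\in F$, identity (9) therefore gives

$$\|x-p\|^2-\|y-p\|^2\le20\varepsilon d(x)^2+2t|\langle w,e\rangle|.\tag{14}$$

Since $20\varepsilon<\rho\kappa^2$, inequality (7) will follow from (12) and (14) once we show that $|\langle w,e\rangle|\le|\langle v,e\rangle|$.

If $d'(u)>\kappa d(u)/16$, then $h=d'$ near $u$, so $\langle w,e\rangle=0$. Otherwise, $d'(x)\le\kappa d(u)/8\le\kappa d(x)/4$, and (13) gives

$$|\langle v,e\rangle|\ge\psi(2d(x))\ge\psi(d(u))\ge\|w\|.$$

This proves (i).

**Step 3: two supporting directions.** Suppose that $N_0$ is neither $\{0\}$ nor a ray. Then it contains linearly independent vectors $m_1,m_2$. The segment from $m_1$ to $-m_2$ is connected and avoids $0$. So it contains a point $z\notin N_0\cup(-N_0)$, and clearly $z\in N_0-N_0$.

We use a penalization in the spirit of Bishop and Phelps [12]. For $\sigma>0$, let $(n_1,n_2)$ minimize the coercive convex function

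$$\tfrac12\|z-n_1+n_2\|^2+\sigma(\|n_1\|+\|n_2\|)$$

over $N_0\times N_0$. The minimum tends to zero with $\sigma$, whereas $z$ has positive distance from $N_0\cup(-N_0)$. Thus we can fix $\sigma$ so that $n_1,n_2\neq0$. Put $r=z-n_1+n_2$ and

$$a_1=r-\sigma\frac{n_1}{\|n_1\|},\qquad a_2=-r-\sigma\frac{n_2}{\|n_2\|}.$$

Both vectors lie in $V^\perp$. By optimality, $\langle a_i,\cdot\rangle\le0$ on $N$ and $\langle a_i,n_i\rangle=0$. Since $N_0$ contains no line,

$$\langle a_1,n_2\rangle=\langle a_1+a_2,n_2\rangle=-\sigma\Big(\frac{\langle n_1,n_2\rangle}{\|n_1\|}+\|n_2\|\Big)<0.$$

In the same way, $\langle a_2,n_1\rangle<0$.

**Step 4: the counterexample.** The half-spaces

$$H_i=\Big\{x:\langle a_i,x\rangle\le\sup_{\xi\in E}\langle a_i,\xi\rangle\Big\},\qquad i=1,2,$$

contain $F$. Fix $\xi\in E$ and choose $s>0$ so large that the distinct points

$$x_1=\xi-s(2n_1+n_2),\qquad x_2=\xi-s(n_1+2n_2)$$

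satisfy $x_i\notin H_i$. Take disjoint closed balls $D_i$ about $x_i$, with $D_i$ at positive distance from $H_i$. Take Lipschitz functions $\chi_i:H\to[0,1]$ that vanish outside $D_i$ and equal $1$ at $x_i$. Define

$$T=(1-\chi_1-\chi_2)P_F+\chi_1P_{H_1}+\chi_2P_{H_2}.$$

This mapping is Lipschitz. Each of the three projections satisfies the inequality in (1) with $\rho=1$ for all $p\in F$, and by convexity so does $T$. Outside the balls, $T=P_F$. On $D_i$, we have $\langle x-Tx,x-\xi\rangle\ge d(x,H_i)^2$, so $\|x-Tx\|$ is bounded away from zero there. Hence $Fix(T)=F$ and $T$ is linearly regular.

Let $S$ be a factor of $T$, and put $w_i=x_i-Sx_i$. By (6), $\Delta_S(x_i,\cdot)\ge0$ on $F$, so $\langle w_i,n_j\rangle\le0$ for all $i,j$. The vector $x_i-Tx_i$ is parallel to $a_i$, so $\Delta_T(x_i,\xi+tn_i)$ does not depend on $t\ge0$. The last inequality in (6) then forces $\langle w_i,n_i\rangle=0$. By monotonicity,

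$$0\le\langle w_1-w_2,x_1-x_2\rangle=s\big(\langle w_1,n_2\rangle+\langle w_2,n_1\rangle\big)\le0.$$

Thus $w_1$ is orthogonal to both $n_1$ and $n_2$, and (6) gives $\|w_1\|^2\le\langle w_1,x_1-\xi\rangle=0$. Therefore $x_1\in Fix(S)\setminus F$, and $S$ is not exact. □

The equivalence between firmly nonexpansive and proximal factors in Theorem 2 can also fail when $Fix(T)$ is unbounded. The next example uses a cycle of the kind that separates the weak and strong axioms of revealed preference [13].

**Example 2** *In $\mathbb R^3$, with indices taken modulo $3$, define the skew operator $\Sigma e_i=2e_{i-1}-2e_{i+1}$. Let $\mathcal N$ be the normal cone operator of $\mathbb R^3_+$, and put $T=I-(I+\Sigma+\mathcal N)^{-1}$. Then $T$ is firmly nonexpansive with $Fix(T)=-\mathbb R^3_+$, so it is an exact factor of itself. However, it has no exact proximal factor.*

Indeed, the points $x_i=e_i+\Sigma e_i$ satisfy $x_i-Tx_i=e_i$. As in Step 4, inequality (6) with $p=-te_j$, $t\ge0$, shows that every factor $S$ satisfies $x_i-Sx_i=t_ie_i$ with $t_i\ge0$. If $S$ is proximal, then $I-S=\nabla G$ for a convex function $G$, by Lemma 3. Hence

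$$G(x_{i+1})-G(x_i)\ge t_i\langle e_i,x_{i+1}-x_i\rangle=t_i.$$

Summing over $i$ gives $t_1=t_2=t_3=0$, so $S$ is not exact.

## Application to inclusion and fixed point problems

We return to algorithm (3). When $K$ is bounded, its three operator steps can be rewritten as one fixed proximal step followed by a quasi-nonexpansive mapping.

**Theorem 6** *Under the hypotheses of Theorem 1, suppose that $K$ is bounded. Then there are a convex function $G:H\to\mathbb R$ with Lipschitz gradient and quasi-nonexpansive mappings $Q_n:K\to K$ such that $J^G_1(K)\subset K$ and, for every $n$,*

$$U_n=Q_n\circ J^G_1\ \text{ on }K,\qquad\operatorname{argmin}G=Fix(Q_n)=\Gamma.$$

*Proof* For $x\in K$, let $u$, $v$, and $z=U_nx$ be the successive outputs of the three mappings in (2). The standard inequalities for proximal, averaged, and forward-backward steps [9] give, for $p\in\Gamma$,

$$\Delta_{U_n}(x,p)\ge\|x-u\|^2+\theta_n(1-\theta_n)\|u-T_1T_2u\|^2+\Big(1-\frac{\overline\lambda}{2\alpha}\Big)\|v-z\|^2.\tag{15}$$

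Put $\delta(x)=\inf_n\inf_{p\in\Gamma}\Delta_{U_n}(x,p)$. We show that $\Lambda(\delta)=\Gamma$. The inclusion $\Gamma\subset\Lambda(\delta)$ is clear.

Suppose that $y_k\rightharpoonup y$ and $\delta(y_k)\to0$. By (15) and (C2), there are indices $n_k$ whose outputs $u_k,v_k,z_k$ at $y_k$ satisfy

$$y_k-u_k\to0,\qquad u_k-T_1T_2u_k\to0,\qquad v_k-z_k\to0.$$

Thus $u_k\rightharpoonup y$ and $v_k\rightharpoonup y$. By (C3) and Lemma 2, $y\in Fix(T_1)\cap Fix(T_2)$. Passing to a subsequence, assume that $\lambda_{n_k}\to\lambda\in[\underline\lambda,\overline\lambda]$. The resolvent estimate

$$\|J_\lambda x-J_{\lambda'}x\|\le\frac{|\lambda-\lambda'|}{\lambda}\|x-J_\lambda x\|$$

and boundedness give $y_k-J^g_\lambda y_k\to0$ and $v_k-J^B_\lambda(I-\lambda A)v_k\to0$. Lemma 1 now yields $y\in\Gamma$.

Since $\delta$ vanishes on $Fix(U_n)$, we also have $Fix(U_n)=\Gamma$. By Lemma 5(ii), $\Gamma$ is the zero set of a lower semicontinuous convex $h_0$ with $0\le h_0\le\delta\le\delta_{U_n}$ for all $n$. Theorem 2 provides the same $G$ for every $U_n$. □

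Conversely, a common exact factor is enough for convergence, and for a unique fixed point at the center of a ball it is also necessary. The proof uses Lemma 5 in place of the two-case argument of Maingé [14] followed in [2].

**Theorem 7** *Let $K$ be bounded.*

*(i) Assume (C1). Let $S:K\to K$ be firmly nonexpansive with $\Gamma:=Fix(S)\neq\emptyset$. Let $Q_n:K\to K$ be arbitrary mappings with $\|Q_nx-p\|\le\|x-p\|$ for all $x\in K$ and $p\in\Gamma$. Then algorithm (3) with $U_n=Q_n\circ S$ converges strongly to the solution $x^*$ of (4).*

*(ii) Let $K$ be a closed ball centered at $0$, and let $T:K\to K$ be quasi-nonexpansive with $Fix(T)=\{0\}$. Then $T$ has an exact factor if and only if algorithm (3) with $U_n=Q_n\circ T$ converges strongly to $0$ for every $x_0$, all data satisfying (C1), and all quasi-nonexpansive $Q_n:K\to K$ fixing $0$.*

*Proof* **Step 1.** Problem (4) has a unique solution because $\eta M-\gamma f$ is Lipschitz and strongly monotone. Put

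$$v=\gamma f(x^*)-\eta Mx^*,\qquad c=\tau-\gamma b,\qquad a_n=\|x_n-x^*\|^2,\qquad r_n=\|x_n-Sx_n\|^2.$$

Then $\|U_nx_n-x^*\|^2\le a_n-r_n$. Firm nonexpansiveness of $P_K$ and Lemma 4 give

$$a_{n+1}\le\big(\alpha_n\gamma b\sqrt{a_n}+(1-\alpha_n\tau)\sqrt{a_n-r_n}\big)\sqrt{a_{n+1}}+\alpha_n\langle v,x_{n+1}-x^*\rangle.$$

Using $2st\le s^2+t^2$ and $1-\alpha_n\tau\ge\frac12$, we obtain

$$a_{n+1}\le(1-c\alpha_n)a_n-\tfrac12r_n+2\alpha_n\langle v,x_{n+1}-x^*\rangle.\tag{16}$$

Fix $\varepsilon>0$. By (4), the affine function $\langle v,\cdot-x^*\rangle-\varepsilon$ is negative on $\Gamma$. Lemmas 1 and 5(i) therefore provide $C_\varepsilon>0$ such that

$$\langle v,x-x^*\rangle\le\varepsilon+C_\varepsilon\|x-Sx\|^2,\qquad\forall x\in K.$$

Set $s_n=a_n-\frac12r_n$, so that $s_n\ge\frac12a_n$. As soon as $2\alpha_nC_\varepsilon\le\frac12$, inequality (16) gives

$$s_{n+1}\le(1-c\alpha_n)s_n+2\varepsilon\alpha_n.$$

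Since $\sum\alpha_n=\infty$, we have $\limsup s_n\le2\varepsilon/c$. As $\varepsilon$ was arbitrary, $x_n\to x^*$. This proves (i).

**Step 2.** If $T=T_1\circ T_2$ with $T_2$ exact, apply (i) to $S=T_2$ and the mappings $Q_n\circ T_1$.

Suppose that $T$ has no exact factor. By Theorem 3, there are $y_k\rightharpoonup y\neq0$ such that, after passing to a subsequence, $\|y_k\|$ and $\|Ty_k\|$ have a common limit $r>0$. Take $M=I$, $\eta=1$, $f\equiv y$, and $\gamma=2r^2/\|y\|^2$. Choose $\alpha_n<1/\gamma$ as in (C1). Then (C1) holds, because $f$ is $b$-Lipschitz for every $b>0$. For each $n$,

$$\lim_{k\to\infty}\|y_k-\alpha_n\gamma y\|^2=r^2(1-4\alpha_n+2\gamma\alpha_n^2)<(1-\alpha_n)^2r^2.$$

Choose $t_n\in(0,r)$ so that this limit is smaller than $(1-\alpha_n)^2t_n^2$. We can then choose increasing indices $k(n)$ such that, for all $n$,

$$\|z_n\|<t_n<\|Ty_{k(n)}\|,\qquad\text{where }z_n=\frac{y_{k(n+1)}-\alpha_n\gamma y}{1-\alpha_n}.$$

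Let $Q_n$ send $Ty_{k(n)}$ to $z_n$ and every other point of $K$ to $0$. It is quasi-nonexpansive with $Fix(Q_n)=\{0\}$. Starting from $x_0=y_{k(0)}$, algorithm (3) gives $x_n=y_{k(n)}$ for all $n$. Hence $\|x_n\|\to r>0$. □

**Remark 1** *For bounded $K$, Theorems 6 and 7(i) together contain Theorem 1. The mappings $Q_n$ in Theorem 7(i) need not be continuous, averaged, or demiclosed. The function $G$ is built from global information about the defect, so the factorization describes the structure of the algorithm and is not a numerical procedure. When $Fix(T)$ is unbounded, Theorem 5 classifies sets of the form $E+N$; we do not give a criterion for an individual mapping in that case.*
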